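\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{claimW}{Claim W}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\Sb}{\overline{\boldsymbol{S}}_0}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PTc}{\mathcal{P}_{\mathcal{T}^\bot}}
\newcommand{\PO}{\mathcal{P}_{\mathcal{O}}}
\newcommand{\POc}{\mathcal{P}_{\mathcal{O}^\bot}}
\newcommand{\PV}{\mathcal{P}_{\mathcal{V}}}
\newcommand{\PK}{\mathcal{P}_{\mathcal{K}}}

\begin{document}

\title{Robust Matrix Completion with Deterministic Sampling:\\ A Counterexample and a Short Proof of the Corrected Theorem}
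\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recovery of a low-rank matrix, by convex optimization, from a deterministic set of entries that are corrupted at random. The main theorem of Wang (arXiv:2410.05412) asserts that \textit{incoherence}, \textit{isomerism}, a \textit{relative condition number} $\gamma>3/4$ and the \textit{restricted approximate $\infty$-isometry property} guarantee exact recovery. That theorem cannot be proved as stated, because it is false: explicit matrices of rank $4096$ satisfy all its hypotheses and are never recovered. We give a short proof of what is true. The theorem holds unchanged for rank $r\le5$, and for every rank once $(1-\gamma)\sqrt r\le 9/16$. More generally, it holds whenever one deterministic parameter is bounded away from $1$ from below, and recovery always fails when that parameter exceeds $1$. The proof rests on one inequality for the $l_1$-mass of a matrix on the corrupted entries. It needs no golfing scheme, no matrix Bernstein inequality and no random signs in the outliers.
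\end{abstract}

\begin{IEEEkeywords}
Matrix completion, robust principal component analysis, deterministic sampling, identifiability, contraction principle.
\end{IEEEkeywords}

\section{Introduction}
Data matrices are often known only in part, and Matrix Completion (MC) asks when the rest can be computed. Cand\`es and Recht \cite{CR} showed that nuclear norm minimization restores a \textit{low-rank} and \textit{incoherent} matrix from a small random sample of its entries. Gross \cite{Gross} simplified the analysis with the golfing scheme, which has since become the usual way to build dual certificates.

When the sampling pattern is fixed by a device, its randomness has to be replaced by conditions relating the pattern to the matrix. Liu \textit{et al.} \cite{Liu} introduced two such conditions, \textit{isomerism} and \textit{relative well-conditionedness}. Their Thm 4.2 states that nuclear norm minimization is exact for an isomeric matrix whose relative condition number exceeds $3/4$.

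A second difficulty is that some observed entries may be grossly wrong. For random sampling, Cand\`es \textit{et al.} \cite{CLMW} and Li \cite{Li} proved exact recovery by minimizing the nuclear norm plus an $l_1$-norm. Wang \cite{Wang} took up Robust MC with Deterministic Sampling (RMCDS), and stated an exact recovery theorem under the conditions of \cite{Liu} and a new \textit{restricted approximate $\infty$-isometry property}. The argument in \cite{Wang}, the only one we know of, follows \cite{CLMW}. It combines operator and entrywise Bernstein estimates, relaxed optimality conditions, and two random certificates, one built by golfing and one by least squares.

This paper shows that the theorem of \cite{Wang} is false in its stated generality, as is Thm 4.2 of \cite{Liu}. We therefore do not prove it at full strength. We prove it under one extra hypothesis, which is necessary up to an arbitrarily small margin and is automatic when $r\le5$. The proof uses a single deterministic certificate that ignores the outliers. Randomness enters only once, in a uniform bound on the $l_1$-mass that a matrix can place on the corrupted entries.

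The method behind that bound is to remove absolute values by contraction \cite{LT} and then to project the random signs onto a subspace. It is due to Talagrand \cite{Tal}, in his work on subspaces of $L_1$; see also Cohen and Peng \cite{CP}. Elsener and van de Geer \cite{EvdG} used empirical processes to obtain error bounds for the absolute loss with a nuclear norm penalty. The closest result is that of Gong \textit{et al.} \cite[Thm 2]{GLM} in nonconvex robust principal component analysis. They bound the same $l_1$-mass by generic chaining, for matrices in the tangent space and with all entries observed. Their bound is effective for corruption rates $O(1/\log n)$ and ranks up to about $\sqrt n/\log n$. Ours is elementary and covers all matrices, constant rates and nearly linear rank.

Section \ref{sec:not} fixes the notation and Section \ref{sec:form} the model. Section \ref{sec:id} states the results and derives the main theorem from three lemmas. Section \ref{sec:proofs} proves the lemmas and gives the counterexample, and Section \ref{sec:con} concludes.

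\section{Notations}\label{sec:not}
We largely keep the notation of \cite{Wang}. Matrices and vectors are real and boldface, sets are sans-serif, and linear spaces and operators are calligraphic. We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are natural unless a base is shown. The matrix units are $\m E_{ij}$, and $\m J_m$ is the $m\times m$ all-ones matrix. For $\mathsf O\subseteq[n]\times[n]$, the matrices supported on $\mathsf O$ form the space $\mathcal O$, with orthogonal projector $\PO$. Expectation is $\mathcal E$, and $x_+=\max\{x,0\}$.

The transpose and pseudo-inverse of $\m D$ are $\m D^*$ and $\m D^+$. Its operator, Frobenius and nuclear norms are $\|\m D\|$, $\|\m D\|_F$ and $\|\m D\|_*$. The norms $\|\m D\|_1$ and $\|\m D\|_\infty$ are entrywise. The norm of an operator on matrices is the one induced by $\|\cdot\|_F$.

\section{Problem Formulation}\label{sec:form}
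Let $\m Y=\m L_0+\m S_0\in\mathbb R^{n\times n}$ be observed on a fixed set $\mathsf O$, and put $\Sb=\PO[\m S_0]$. We ask whether $(\m L_0,\Sb)$ is the unique solution of
\begin{equation}\label{eq:P}
\min_{\m L,\m S}\ F(\m L,\m S)\triangleq\|\m L\|_*+\lambda\|\m S\|_1\quad\text{s.t.}\quad \PO[\m L+\m S]=\PO[\m Y].
\end{equation}
The following premises are those of \cite{Wang}, and they are in force throughout.

\textbf{Tangent space at $\m L_0$:} The matrix $\m L_0$ has rank $r\ge1$ and compact singular value decomposition $\m U\m\Pi\m V^*$. We write $\m u_i^*$ and $\m v_j^*$ for the rows of $\m U$ and $\m V$, and $\m Z=\m U\m V^*$. The tangent space is $\mathcal T=\{\m U\m R^*+\m Q\m V^*:\m R,\m Q\in\mathbb R^{n\times r}\}$. Thus $\PTc[\m D]=(\m I-\m U\m U^*)\m D(\m I-\m V\m V^*)$, and $\PTc$ does not increase the operator norm of a matrix.

\textbf{Incoherence of $\m L_0$:} For some $\nu\in[1,n/r]$ and all $i,j$,
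\begin{equation}\label{eq:inc}
\|\m u_i\|_2^2\le\frac{\nu r}{n},\qquad \|\m v_j\|_2^2\le\frac{\nu r}{n},\qquad \|\m Z\|_\infty\le\frac{\sqrt{\nu r}}{n\sqrt{\log n}}.
\end{equation}
In particular $\|\PT[\m E_{ij}]\|_F^2\le\|\m u_i\|_2^2+\|\m v_j\|_2^2\le2\nu r/n$.

\textbf{Generation mechanism of $\m S_0$:} The matrix $\m S_0$ is supported on a random set $\mathsf W$ that contains each position independently with probability $\rho$. We put $\mathsf V=\mathsf O\cap\mathsf W$, with corresponding space $\mathcal V$. In \cite{Wang} the signs of the outliers are also random. We never use this.

\textbf{Isomerism and relative well-conditionedness:} Let $\m M_\omega$ denote the submatrix of $\m M$ with rows in $\omega$. Consider the pairs $(\m M,\omega)$ given by $(\m L_0,\{i:(i,j)\in\mathsf O\})$ for $j\in[n]$ and by $(\m L_0^*,\{j:(i,j)\in\mathsf O\})$ for $i\in[n]$. By \cite[Defs 3.2--3.6]{Liu}, $\m L_0$ is $\mathsf O/\mathsf O^T$-isomeric if every such $\m M_\omega$ has rank $r$, and $\gamma=\gamma_{\mathsf O,\mathsf O^T}(\m L_0)$ is the least value of $\|\m M\m M_\omega^+\|^{-2}$. The premise is that $\m L_0$ is isomeric and $\gamma>3/4$.

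Under isomerism $\m L_0(\m L_0)_\omega^+=\m U\m U_\omega^+$, and $\|\m U\m U_\omega^+\|^{-2}$ is the least eigenvalue of $\m I-\sum_{i\notin\omega}\m u_i\m u_i^*$. The same holds for $\m L_0^*$ and $\m V$. So let $\delta$ be the least number such that
\begin{equation}\label{eq:delta}
\sum_{i:(i,j)\notin\mathsf O}\m u_i\m u_i^*\preceq\delta\m I\ \text{ for all }j,\qquad
\sum_{j:(i,j)\notin\mathsf O}\m v_j\m v_j^*\preceq\delta\m I\ \text{ for all }i.
\end{equation}
The premise says exactly that $\delta<1/4$, and then $\gamma=1-\delta$.

\section{Exact Identifiability Theories}\label{sec:id}
\subsection{Restricted Approximate $\infty$-Isometry Property}
\begin{definition}[\cite{Wang}]
$\PO$ has the Restricted Approximate $\infty$-Isometry Property (RAIIP) if $\|\PT\POc[\m D]\|_\infty<\|\m D\|_\infty$ for every nonzero $\m D\in\mathcal T$.
\end{definition}
Thm 4.1 of \cite{Wang} is the following assertion.
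\begin{claimW}
There are positive constants $C$, $\rho_s$ and $C_m$ with the following property. If the premises of Section \ref{sec:form} and RAIIP hold, and
\begin{equation}\label{eq:par}
\lambda=\frac1{\sqrt{n\log n}},\qquad \rho<\min\Big\{\rho_s,\ 1-C\frac{\nu r\log^2n}{n}\Big\},
\end{equation}
then with probability at least $1-n^{-C_m}$ the only solution of \eqref{eq:P} is $(\m L_0,\Sb)$.
\end{claimW}

\begin{theorem}[Counterexample]\label{th:false}
For every $n=2^{15}m$ with integer $m\ge2$ there are $\m L_0$ and $\mathsf O$ that satisfy the premises of Section \ref{sec:form} and RAIIP, with $r=4096$, $\nu=\log n$ and $\gamma=7/8$, and a matrix $\m L_1$ such that
\[
\PO[\m L_1]=\PO[\m L_0],\qquad \|\m L_1\|_*\le\tfrac{61}{64}\|\m L_0\|_*.
\]
\end{theorem}
The proof is in Section \ref{sec:counter}. For every $\m S_0$ and $\lambda$, the pair $(\m L_1,\Sb)$ is feasible and strictly better than $(\m L_0,\Sb)$. Since $\nu r\log^2n/n\to0$, Claim W fails for every choice of its constants. The example also contradicts \cite[Thm 4.2]{Liu}.

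\begin{remark}
The argument of \cite{Wang} breaks at the end of the proof of its Lemma 4.2. There an operator norm is bounded by a quantity no smaller than $\sqrt{\nu r/\log n}$, which is taken to be below $1/4$ for large $n$. But \eqref{eq:inc} gives $r=\|\m Z\|_F^2\le\nu r/\log n$. Hence $\nu\ge\log n$, and the quantity is never below $1$. For the same reason Claim W cannot be saved by holding $\nu$ fixed as $n$ grows, since no matrix would then satisfy its premises.
\end{remark}

\subsection{Main Theorem}
Call $\Lam$ a \textit{certificate} if $\Lam\in\mathcal O$ and $\PT[\Lam]=\m Z$. Certificates exist (Section \ref{sec:cert}), and we set
\[
\tau\triangleq\min_{\Lam\text{ a certificate}}\ \max\big\{\|\PTc[\Lam]\|,\ \|\Lam\|_\infty/\lambda\big\}.
\]
This number depends only on $\m L_0$, $\mathsf O$ and $\lambda$, and not on the outliers.

\begin{theorem}\label{th:main}
\leavevmode
\begin{itemize}
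\item[(a)] Claim W holds for all instances with $(1-\gamma)\sqrt r\le9/16$, with $\rho_s=1/4$, $C_m=5$ and a numerical constant $C$. In particular it holds as stated for $r\le5$.
\item[(b)] For each $\epsilon\in(0,1)$, Claim W holds for all instances with $\tau\le1-\epsilon$, with $\rho_s=\epsilon/4$, $C_m=5$ and $C$ depending only on $\epsilon$.
\item[(c)] If $\tau>1$, then $(\m L_0,\Sb)$ does not solve \eqref{eq:P} for any $\m S_0$.
\end{itemize}
In (a) and (b), recovery holds simultaneously for all $\m S_0$ supported on $\mathsf W$.
\end{theorem}
The constants do not depend on the margin in RAIIP. Some power of $r$ is unavoidable in (a), by Remark \ref{rem:power}.

\subsection{Proof Architecture of the Main Theorem}
We use three lemmas, proved in Section \ref{sec:proofs}. The first is the familiar subgradient estimate (cf.\ \cite{CLMW}), except that the certificate is not asked to match the signs of the outliers. The price is one negative term.

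\begin{lemma}\label{le:gap}
For every certificate $\Lam$ and every feasible pair $(\m L_0+\m H,\m S)$,
\begin{align*}
F(\m L_0+\m H,\m S)-F(\m L_0,\Sb)\ \ge\ &\big(1-\|\PTc[\Lam]\|\big)\|\PTc[\m H]\|_*+\big(\lambda-\|\Lam\|_\infty\big)\|\PO[\m H]\|_1\\
&+\lambda\|\POc[\m S]\|_1-2\lambda\|\PV[\m H]\|_1 .
\end{align*}
\end{lemma}

The second lemma absorbs that term. It is the only probabilistic step.

\begin{lemma}\label{le:mass}
Let $n\ge9$ and $\alpha=\sqrt{\nu r\log(n)/n}$. With probability at least $1-n^{-5}$, every $\m H\in\mathbb R^{n\times n}$ satisfies
\[
\|\PV[\m H]\|_1\le(\rho+9\alpha)\|\PO[\m H]\|_1+9\sqrt n\,\|\PTc[\m H]\|_* .
\]
\end{lemma}

The third is needed only for part (a).

\begin{lemma}\label{le:cert}
If $n\ge9$ and RAIIP holds, there is a certificate with
\[
\|\Lam\|_\infty\le3\log(n)\,\|\m Z\|_\infty,\qquad \|\PTc[\Lam]\|\le\tfrac74\,\delta\sqrt r .
\]
\end{lemma}

\begin{proof}[Proof of Thm \ref{th:main}]
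By \eqref{eq:par} we have $C\nu r\log^2n<n$. Taking $C$ large therefore forces $n\ge9$, makes $\theta\triangleq18/\sqrt{\log n}=18\lambda\sqrt n$ as small as we wish, and gives $18\alpha\le\theta$. Suppose that some certificate satisfies
\begin{equation}\label{eq:suff}
\|\PTc[\Lam]\|<1-\theta,\qquad \|\Lam\|_\infty<(1-2\rho-\theta)\lambda .
\end{equation}
On the event of Lemma \ref{le:mass}, the right side in Lemma \ref{le:gap} is then at least a combination of $\|\PTc[\m H]\|_*$, $\|\PO[\m H]\|_1$ and $\|\POc[\m S]\|_1$ with positive coefficients. At a minimizer all three vanish. Since $\mathcal T\cap\mathcal O^\bot=\{\m 0\}$ by Prop \ref{pr:angle}, we get $\m H=\m 0$ and then $\m S=\Sb$.

For (a), Lemma \ref{le:cert} and \eqref{eq:inc} give $\|\PTc[\Lam]\|\le63/64$ and $\|\Lam\|_\infty\le3\lambda/\sqrt C$. So \eqref{eq:suff} holds once $\theta<1/64$ and $C\ge144$. If $r\le5$, then $\delta\sqrt r<\sqrt5/4<9/16$. For (b), a certificate attaining $\tau$ satisfies \eqref{eq:suff} once $\theta<\epsilon/2$.

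For (c), suppose that $(\m L_0,\Sb)$ is a solution. Then $\m L_0$ minimizes $\|\m L\|_*+\lambda\|\PO[\m Y-\m L]\|_1$. So at $\m L_0$ the first term has a subgradient $\Lam$ such that $-\Lam$ is a subgradient of the second. The former means that $\PT[\Lam]=\m Z$ and $\|\PTc[\Lam]\|\le1$ (see \cite{CR}). The latter implies $\Lam\in\mathcal O$ and $\|\Lam\|_\infty\le\lambda$. Hence $\tau\le1$.
\end{proof}
We have not optimized $C$. It is very large, because with the prescribed $\lambda$ the quantity $\lambda\sqrt n$ decays slowly.

\section{Mathematical Proofs}\label{sec:proofs}
\subsection{Preparation Theories}
We quote two textbook facts \cite[Sections 2.2, 4.2 and 4.4]{Ver}.
\begin{itemize}
\item \textit{Hoeffding's inequality.} If $g_i$ are independent uniform signs and $\sum_ia_i^2\le\sigma^2$, then $Pr(\sum_ig_ia_i>t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$.
\item \textit{Nets.} There is a set of at most $9^n$ unit vectors in $\mathbb R^n$ such that $\|\m M\|\le2\max\m x^*\m M\m y$ for every $\m M\in\mathbb R^{n\times n}$, the maximum being over $\m x,\m y$ in the set.
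\end{itemize}
The operator bound in the next proposition is from \cite{Liu}. We include the proof.

\begin{proposition}\label{pr:angle}
Every $\m H\in\mathcal O^\bot$ satisfies
\begin{equation}\label{eq:angle}
\|\PT[\m H]\|_F^2+\|\m U^*\m H\m V\|_F^2\le2\delta\|\m H\|_F^2 .
\end{equation}
Consequently $\|\PT\POc\PT\|\le\frac12$, and $\|\m D\|_F^2\le2\|\PO[\m D]\|_F^2$ for all $\m D\in\mathcal T$.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:angle} equals $\|\m U^*\m H\|_F^2+\|\m H\m V\|_F^2$. Applying \eqref{eq:delta} to each column and each row of $\m H$ bounds each of these terms by $\delta\|\m H\|_F^2$. Thus $\|\POc\PT\|^2=\|\PT\POc\|^2\le2\delta<\frac12$, which gives both consequences.
\end{proof}

The next proposition is a form of the contraction principle \cite[Thm 4.12]{LT}. For the absolute value it has a very short proof.

\begin{proposition}\label{pr:contr}
Let $\mathsf B\subset\mathbb R^N$ be nonempty and bounded, and let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Let $\xi_i\in[-1,1]$ be independent with mean zero, and let $g_i$ be independent uniform signs. Then
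\[
\mathcal E\,\Phi\Big(\sup_{\m h\in\mathsf B}\sum_i\xi_i|h_i|\Big)\le\mathcal E\,\Phi\Big(\sup_{\m h\in\mathsf B}\sum_ig_ih_i\Big).
\]
\end{proposition}
\begin{proof}
Take the two families independent, and replace $\xi_i|h_i|$ by $g_ih_i$ one index at a time. Condition on the variables with other indices, and let $a(\m h)$ be the sum of the other terms. The function $f(s)=\Phi(\sup_{\m h}(a(\m h)+s|h_i|))$ is convex, so $\mathcal Ef(\xi_i)\le\frac12(f(1)+f(-1))$. Put $M_\pm=\sup_{\m h}(a(\m h)\pm h_i)$. Then $f(1)=\Phi(\max\{M_+,M_-\})$ and $f(-1)\le\Phi(\min\{M_+,M_-\})$. Hence $\mathcal Ef(\xi_i)\le\frac12(\Phi(M_+)+\Phi(M_-))$, which is the conditional expectation after the replacement.
\end{proof}

\subsection{Proofs of Lemmas \ref{le:gap}--\ref{le:cert}}
\subsubsection{Proof of Lemma \ref{le:gap}}
\begin{proof}
Let $\overline{\m U},\overline{\m V}$ hold the singular vectors in the compact decomposition of $\PTc[\m H]$. The matrix $\m Z+\overline{\m U}\,\overline{\m V}^*$ has operator norm $1$, and pairing it with $\m L_0+\m H$ gives
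\[
\|\m L_0+\m H\|_*\ge\|\m L_0\|_*+\langle\m Z,\m H\rangle+\|\PTc[\m H]\|_* .
\]
Since $\m Z=\Lam-\PTc[\Lam]$ and $\Lam\in\mathcal O$,
\[
\langle\m Z,\m H\rangle\ge-\|\Lam\|_\infty\|\PO[\m H]\|_1-\|\PTc[\Lam]\|\,\|\PTc[\m H]\|_* .
\]
Finally $\PO[\m S]=\Sb-\PO[\m H]$ and $\Sb\in\mathcal V$, so the triangle inequality on $\mathsf V$ gives
\[
\|\m S\|_1\ge\|\Sb\|_1+\|\PO[\m H]\|_1-2\|\PV[\m H]\|_1+\|\POc[\m S]\|_1 .
\]
Add the first two inequalities to $\lambda$ times the third.
\end{proof}

\subsubsection{Proof of Lemma \ref{le:mass}}
\begin{proof}
Let $\mathsf B$ be the unit ball of $\alpha\|\PO[\m H]\|_1+\sqrt n\|\PTc[\m H]\|_*$, which is a norm by Prop \ref{pr:angle}. Let $w_{ij}$ be the indicator of $(i,j)\in\mathsf W$, and let $\m G\in\mathcal O$ have independent uniform signs on $\mathsf O$. Put
\[
X=\sup_{\m H\in\mathsf B}\sum_{(i,j)\in\mathsf O}(w_{ij}-\rho)|H_{ij}|,\qquad X'=\sup_{\m H\in\mathsf B}\langle\m G,\m H\rangle .
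\]
By homogeneity it suffices to show that $Pr(X>9)\le n^{-5}$.

Let $\mathcal K=\PO[\mathcal T]$, and split $\m G=\m G_1+\m G_2$ with $\m G_1=\PK[\m G]$. Both parts lie in $\mathcal O$. Moreover $\m G_2\in\mathcal T^\bot$, since $\langle\m G_2,\m D\rangle=\langle\m G_2,\PO[\m D]\rangle=0$ for $\m D\in\mathcal T$. Therefore
\begin{equation}\label{eq:split}
\langle\m G,\m H\rangle\le\|\m G_1\|_\infty\|\PO[\m H]\|_1+\|\m G_2\|\,\|\PTc[\m H]\|_* .
\end{equation}

For $\m D\in\mathcal T$, incoherence and Prop \ref{pr:angle} give
\[
|D_{ij}|\le\|\PT[\m E_{ij}]\|_F\|\m D\|_F\le2\sqrt{\nu r/n}\,\|\PO[\m D]\|_F .
\]
So every $\m K\in\mathcal K$ has $|K_{ij}|\le2\sqrt{\nu r/n}\,\|\m K\|_F$, that is, $\|\PK[\m E_{ij}]\|_F^2\le4\nu r/n$. The entries of $\m G_1$ are $\langle\m G,\PK[\m E_{ij}]\rangle$. For unit vectors $\m x,\m y$ we have $\m x^*\m G_2\m y=\langle\m G,\mathcal P_{\mathcal K^\bot}[\m x\m y^*]\rangle$, where $\|\mathcal P_{\mathcal K^\bot}[\m x\m y^*]\|_F\le1$. Hoeffding's inequality, with union bounds over the entries and over the net, yields
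\[
Pr(\|\m G_1\|_\infty>8\alpha)\le2n^2e^{-8\log n}=2n^{-6},\qquad
Pr(\|\m G_2\|>8\sqrt n)\le81^ne^{-8n}\le n^{-6}.
\]
By \eqref{eq:split}, $Pr(X'>8)\le3n^{-6}$. Also $X'\le1/\alpha\le\sqrt n$ always, because $\langle\m G,\m H\rangle\le\|\PO[\m H]\|_1$. Prop \ref{pr:contr} with $\Phi(x)=(x-8)_+$ now gives
\[
Pr(X>9)\le\mathcal E(X-8)_+\le\mathcal E(X'-8)_+\le\sqrt n\cdot3n^{-6}\le n^{-5}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{le:cert}}\label{sec:cert}
\begin{proof}
We take the least-squares certificate of \cite{CR}. Let $\mathcal A=\PT\POc\PT$, which has norm at most $\frac12$, and set
\[
\m D=\sum_{k\ge0}\mathcal A^k[\m Z]\in\mathcal T,\qquad \Lam=\PO[\m D].
\]
Then $\PT[\Lam]=\m D-\mathcal A[\m D]=\m Z$, so $\Lam$ is a certificate.

\textit{The entries.} RAIIP gives $\|\mathcal A^k[\m Z]\|_\infty\le\|\m Z\|_\infty$. We also have $\|\mathcal A^k[\m Z]\|_\infty\le2^{-k}\|\m Z\|_F\le2^{-k}n\|\m Z\|_\infty$. Use the first bound for $k<\lceil\log_2n\rceil$ and the second for the other $k$. This gives
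\[
\|\Lam\|_\infty\le(\log_2n+3)\|\m Z\|_\infty\le3\log(n)\,\|\m Z\|_\infty .
\]

\textit{The operator norm.} Put $\m H=\POc[\m D]$, so that $\m D=\m Z+\PT[\m H]$ and $\Lam=\m D-\m H$. Since $\PTc$ vanishes on $\mathcal T$,
\[
-\PTc[\Lam]=\PTc\POc[\m Z]+\PTc\big(\POc-\tfrac12\mathcal I\big)\PT[\m H],
\]
where $\mathcal I$ is the identity. As $\|\POc-\frac12\mathcal I\|=\frac12$, we obtain
\begin{equation}\label{eq:two}
\|\PTc[\Lam]\|\le\|\POc[\m Z]\|+\tfrac12p,\qquad p\triangleq\|\PT[\m H]\|_F .
\end{equation}
For a unit vector $\m x$, apply the first half of \eqref{eq:delta} and then the trace of its second half:
\[
\|\m x^*\POc[\m Z]\|_2^2=\sum_j\Big\langle\sum_{i:(i,j)\notin\mathsf O}x_i\m u_i,\ \m v_j\Big\rangle^2
\le\delta\sum_{(i,j)\notin\mathsf O}x_i^2\|\m v_j\|_2^2\le\delta^2r .
\]
So $\|\POc[\m Z]\|\le\delta\sqrt r$. Next put $q=\|\m U^*\m H\m V\|_F$. Then
\[
\|\m H\|_F^2=\langle\m H,\m D\rangle=\operatorname{tr}(\m U^*\m H\m V)+p^2\le\sqrt r\,q+p^2 .
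\]
Inserting this into \eqref{eq:angle} gives $(1-2\delta)p^2\le2\delta\sqrt r\,q-q^2\le\delta^2r$, so $p\le\sqrt2\,\delta\sqrt r$. The lemma follows from \eqref{eq:two}, since $1+1/\sqrt2<7/4$.
\end{proof}

\subsection{Proof of Thm \ref{th:false}}\label{sec:counter}
\begin{proof}
Let $\m Q$ be a $16\times16$ Hadamard matrix, and put
\[
\m A=\m Q\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\m B=\m J_{16}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Then $\|\m A\|_*=128$ and $\|\m B\|_*=32$. Define
\[
\m L_0=\m A^{\otimes3}\otimes\m J_m,\qquad \m H=(\m A+\m B)^{\otimes3}\otimes\m J_m,\qquad \m L_1=\m L_0-\m H,
\]
and let $\mathsf O$ be the set of positions where $\m H$ vanishes. Thus $\PO[\m L_1]=\PO[\m L_0]$. Expand $\m H$ into eight Kronecker products, one of which is $\m L_0$. The nuclear norm is multiplicative on such products, so
\[
\|\m L_1\|_*\le\big((1+\tfrac14)^3-1\big)\|\m L_0\|_*=\tfrac{61}{64}\|\m L_0\|_* .
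\]

It remains to check the hypotheses. Index rows by $(\m a,\m x,s)$ and columns by $(\m b,\m y,t)$, where $\m a,\m b\in[16]^3$, $\m x,\m y\in\{\pm1\}^3$ and $s,t\in[m]$. The entries of $\m L_0$ and $\m H$ are, respectively,
\[
\prod_{l=1}^3Q_{a_lb_l}\qquad\text{and}\qquad\prod_{l=1}^3(Q_{a_lb_l}+x_ly_l).
\]
Call the positions with given $(\m a,\m b)$ a block. A position is unobserved exactly when $x_ly_l=Q_{a_lb_l}$ for $l=1,2,3$. Hence
\begin{equation}\label{eq:eighth}
\text{in each row and each column of each block, exactly $1/8$ of the positions are unobserved.}
\end{equation}

\textit{Incoherence.} The matrix $\m L_0$ is constant on blocks, and the constants form the Hadamard matrix $\m Q^{\otimes3}$. So $r=16^3=4096$, all nonzero singular values equal $n/\sqrt r$, and $\m Z=(\sqrt r/n)\m L_0$. Moreover $\m U\m U^*=\m V\m V^*=\m P$, the projector that averages over the $n/r$ indices sharing the same $\m a$. Thus $\|\m u_i\|_2^2=\|\m v_j\|_2^2=r/n$ and $\|\m Z\|_\infty=\sqrt r/n$. So \eqref{eq:inc} holds with $\nu=\log n$, which lies in $[1,n/r]$ for $m\ge2$.

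\textit{Isomerism and conditioning.} A vector in the range of $\m P$ depends only on $\m a$. By \eqref{eq:eighth}, exactly $1/8$ of its squared length lies on the unobserved positions of any given column or row. So every sum in \eqref{eq:delta} equals $\frac18\m I$. Hence $\m L_0$ is isomeric and $\gamma=7/8$.

\textit{RAIIP.} For $\m M=\POc[\m D]$ we have $\PT[\m M]=\m P\m M+\m M\m P-\m P\m M\m P$. The entries of these three terms are averages of $\m M$ over a column of a block, a row of a block and a whole block, respectively. By \eqref{eq:eighth} each is at most $\frac18\|\m D\|_\infty$ in absolute value. Hence $\|\PT\POc[\m D]\|_\infty\le\frac38\|\m D\|_\infty$.
\end{proof}

\begin{remark}\label{rem:power}
There are counterexamples of arbitrarily large rank with $1-\gamma=r^{-1/5}$. Take $\m Q$ of order $2$, with $\m J_2$ in place of $\m J_{16}$, and use $5k$ factors in place of three, where $k\ge3$. Now $r=2^{5k}$ and $\|\m B\|_*=2^{-1/2}\|\m A\|_*$. Write $\m M_0=\m A$ and $\m M_1=\m B$. For a $k$-dimensional subspace $\mathsf C\subset\mathbb F_2^{5k}$ let
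\[
\m H=\sum_{\m c\in\mathsf C}\m M_{c_1}\otimes\cdots\otimes\m M_{c_{5k}}\otimes\m J_m .
\]
An entry of $\m H$ is the entry of $\m L_0$ times the character sum $\sum_{\m c\in\mathsf C}\prod_l(Q_{a_lb_l}x_ly_l)^{c_l}$. With the other indices fixed, this sum is nonzero for exactly a fraction $2^{-k}$ of the vectors $\m x$, and likewise of the vectors $\m y$. So \eqref{eq:eighth} and, for large $m$, the three checks hold with $2^{-k}=r^{-1/5}$ in place of $1/8$.

Finally, $\|\m L_0-\m H\|_*/\|\m L_0\|_*\le\sum_{\m c\in\mathsf C\setminus\{\m 0\}}2^{-|\m c|/2}$, where $|\m c|$ is the Hamming weight. A fixed $\m c\ne\m 0$ lies in a uniformly random $\mathsf C$ with probability at most $2^{-4k}$. The sum therefore has mean at most $2^{-4k}(1+2^{-1/2})^{5k}<1$, and some $\mathsf C$ gives a counterexample.
\end{remark}

\section{Conclusions}\label{sec:con}
Incoherence, isomerism, $\gamma>3/4$ and RAIIP do not guarantee exact recovery in RMCDS, and the obstruction is present even without outliers. Once the outlier-free problem has a certificate with some margin, randomly placed outliers of arbitrary sign are handled by one contraction inequality and Hoeffding's bound. This proves the theorem of \cite{Wang} for $r\le5$, and for all ranks when $1-\gamma\le\frac9{16}r^{-1/2}$. The exponent $1/2$ cannot be lowered below $1/5$. We leave its optimal value open.

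\end{document}
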